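# The Universal Complexity of Steiner Forest

Claude

*Autonomous unpublished manuscript*

## Abstract

The round complexity of distributed Steiner Forest depends both on the network and on the format in which nodes receive their demands. Coupette, Montaseri, and Lenzen studied four such formats in the CONGEST model and conjectured that a task they call *Disjoint Aggregation* explains the complexity of two of them on every network. We determine the complexity of all four. On every network of known topology, for randomized algorithms and any approximation ratio between $2+\varepsilon$ and $\mathrm{poly}(n)$, the following bounds are tight up to polylogarithmic factors.

1. With $k$ input components, the complexity is $Q+W(k)$. Here, $Q$ is the shortcut quality, and $W(k)$ is the worst-case time to route packets between $k$ disjoint node pairs. This confirms the conjecture for input components.
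2. With symmetric connection requests, or with input components of known cardinality, the complexity is $Q$.
3. With arbitrary connection requests, the complexity is the worst-case time to route $L$ packets, where $L$ is the maximum number of leaves of a spanning tree. This refutes the conjecture for connection requests.

Our main tool is an aggregation algorithm for arbitrary, possibly overlapping groups of nodes that know their leaders. On a known topology, it matches the best protocol designed for the particular groups, network coding included, up to polylogarithmic factors and an additive diameter term.

On unknown topologies of hop diameter $D$, we improve the running time for known cardinalities from $\tilde O(n^{2/3}+D)$ to $\tilde O(\sqrt n+D)$. We also show that connection requests admit no universally optimal algorithm there, when identifiers count as part of the topology.

## 1 Introduction

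A worst-case lower bound exhibits one network on which a task is hard. It does not tell us what makes the task hard on any other network. For Minimum Spanning Tree (MST), this gap has been closed. Haeupler, Wajc, and Zuzic [16] showed that a single graph parameter, the *shortcut quality* $Q$, governs the round complexity on every network of known topology.

Steiner Forest (SF) is a natural next case, since it asks nodes to cooperate that need not be anywhere near each other. Lenzen and Patt-Shamir [19] constructed networks of constant shortcut quality on which SF with $k$ input components takes $\tilde\Omega(k)$ rounds. Thus, SF faces at least one obstacle that MST does not.

Coupette, Montaseri, and Lenzen [6] isolated the step in which this obstacle arises. Their $(2+\varepsilon)$-approximation reduces SF to standard subroutines and to *Forest-Function Evaluation* (FFE), which decides for each component of a partial solution whether it has unmet demands.

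### Beyond Shortcut Quality

The cost of FFE turned out to depend on the input format. Nodes may receive the labels of their input components (SF–IC), labels together with component cardinalities (SF–CIC), lists of connection requests (SF–CR), or symmetric lists (SF–SCR). Only for SF–SCR does the algorithm of [6] approach shortcut quality. Even there, it is Monte Carlo, while the lower bound invoked in [6] concerns algorithms that never err.

For the remaining formats, Coupette et al. introduced *Disjoint Aggregation*, $\mathrm{DA}(p)$: compute an aggregate in each of $p$ disjoint node sets, which need not be connected. They asked for a characterization of its complexity. They conjectured that an optimal solution would make their algorithms for SF–IC and SF–CR almost universally optimal. They also asked whether SF–CIC can be solved nearly as fast as aggregation over connected sets.

### Our Contributions in Brief

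**A Classification for Steiner Forest.** Our bounds use three worst-case routing times, defined formally in Section 2:

- $Q$, for the endpoints of node-disjoint paths;
- $W(p)$, for $p$ disjoint node pairs;
- $B(p)$, for $p$ arbitrary node pairs.

Let $L$ be the maximum number of leaves of a spanning tree of the network.

**Theorem 1 (Universal Complexity of Steiner Forest).** *Fix $\varepsilon>0$, and let $2+\varepsilon\le\alpha\le\mathrm{poly}(n)$. On every connected network of known topology, the randomized CONGEST complexity of $\alpha$-approximate Steiner Forest with polynomially bounded weights is*

1. *$\tilde\Theta(Q)$ for SF–SCR and SF–CIC,*
2. *$\tilde\Theta(Q+W(k))$ for SF–IC with at most $k\ge1$ input components, and*
3. *$\tilde\Theta(B(L))$ for SF–CR.*

*The number of terminals is unrestricted in each case. The lower bounds hold for algorithms that use shared randomness and err with probability $1/3$.*

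*Table 1. Results for constant $\varepsilon$. Here, $t$ counts terminals, and $T^{PA}$ is the time for aggregation over disjoint connected sets. The last column assumes a known topology.*

| Format | Upper bound in [6] | Our work, on every network |
|---|---|---|
| SF–SCR | $\tilde O(T^{PA}n^{o(1)})$ | $\tilde\Theta(Q)$ |
| SF–CIC | $\tilde O(n^{2/3}+D)$ | $\tilde\Theta(Q)$ |
| SF–IC | $\tilde O(T^{PA}n^{o(1)}+k)$ | $\tilde\Theta(Q+W(k))$ |
| SF–CR | $\tilde O(T^{PA}n^{o(1)}+t)$ | $\tilde\Theta(B(L))$ |

**Optimal Aggregation for Every Collection of Groups.** The classification rests on a result that does not mention Steiner Forest. A *group system* $\mathcal V$ is a list of polynomially many node sets, each with a leader known to its members. The sets may overlap and need not be connected. Let $R^*(\mathcal V)$ be the largest routing time of a collection that contains *at most one pair from each group*.

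**Theorem 2 (Groups Are as Hard as Their Worst Pairs).** *For every connected network and every group system $\mathcal V$, the following hold.*

1. *Delivering one bit from each leader to its group takes $\tilde\Omega(R^*(\mathcal V))$ rounds, even for a randomized protocol designed for this network and this system.*
2. *A single randomized algorithm, which knows the topology but not $\mathcal V$, computes an aggregate in every group within $\tilde O(R^*(\mathcal V)+D)$ rounds. Given shared randomness and the value $R^*(\mathcal V)$, it takes $\tilde O(R^*(\mathcal V))$ rounds.*

The algorithm delivers its results by copying and forwarding. Hence, network coding improves the completion time of multiple multicasts by at most a polylogarithmic factor, which extends the result of [15] for unicasts. Theorem 2 also characterizes Disjoint Aggregation.

**Corollary 1 (Complexity of Disjoint Aggregation).** *On every connected network of known topology, the randomized complexity of $\mathrm{DA}(p)$ is $\tilde\Theta(W(p))$, and that of Partwise Aggregation is $\tilde\Theta(Q)$.*

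Thus, the conjecture of [6] holds for SF–IC. For SF–CR, it fails in both directions.

- On a star, $Q$ and $W(n)$ are constant, but $B(L)\in\Theta(n)$.
- Call a tree with $\sqrt n$ legs of length $\sqrt n$ around a common center a *spider*. If we join the centers of two spiders by an edge, then $W(n)\in\Theta(n)$, but $B(L)\in\Theta(\sqrt n)$.

The star also shows that the upper bound for SF–CR in terms of $\mathrm{DA}(t)$, stated in the overview of [6], cannot hold for request lists of unbounded length. The bound in Table 1 is unaffected.

**Unknown Topologies.** Two of our results concern the standard model, in which nodes initially know only their neighbors. The first answers the question on SF–CIC.

**Theorem 3 (Cardinalities Suffice).** *Fix $\varepsilon>0$. Without knowledge of the topology, SF–CIC can be $(2+\varepsilon)$-approximated with high probability in $\tilde O(T^{PA})\subseteq\tilde O(\sqrt n+D)$ rounds.*

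An algorithm is *universally optimal* if, on every network, its worst-case running time is within a polylogarithmic factor of that of any other algorithm that is correct on all networks. If identifiers count as part of the network, no such algorithm exists for SF–CR.

**Theorem 4 (No Universal Optimality for Connection Requests).** *Let $\alpha$ be as in Theorem 1. For infinitely many $n$, there is a family of $n$-node trees, differing only in the placement of identifiers, with the following properties.*

1. *For each tree in the family, some algorithm that is correct on all networks $\alpha$-approximates SF–CR on that tree in $\tilde O(\sqrt n)$ rounds.*
2. *Every randomized $\alpha$-approximation algorithm without knowledge of the topology takes $\Omega(n/\log n)$ rounds on some tree in the family.*

**Structure.** Section 2 fixes our definitions, Section 3 explains the main ideas, and Section 4 lists what remains open. All proofs appear in the Appendix.

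## 2 Preliminaries

**Computational Model.** The network is a connected simple graph $G=(V,E)$ with $n\ge3$ nodes and hop diameter $D$. In each round, a node may send $b\in\Theta(\log n)$ bits to each neighbor. Local computation is free, and every algorithm is charged at least one round. Nodes know their own identifiers, those of their neighbors, and the weights of their incident edges. Weights are polynomially bounded positive integers.

The topology is *known* if every node knows $V$ and $E$, including identifiers, but neither remote weights nor remote inputs. This is the Supported CONGEST model used in [16].

Our algorithms succeed with high probability (w.h.p.). We describe them using shared randomness, which costs $O(D)$ rounds by Newman's argument [20]. Since there are only $2^{\mathrm{poly}(n)}$ inputs, a fixed list of $\mathrm{poly}(n)$ random strings suffices, and one node broadcasts a random index into it. The symbols $\tilde O$, $\tilde\Omega$, and $\tilde\Theta$ hide factors polylogarithmic in $n$.

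**Input Formats.** The goal is a light edge set that connects all demands, where each node outputs its incident edges.

- **SF–IC.** Each node has a label from $[k]$ or no label. Nodes with equal labels must be connected.
- **SF–CIC.** As SF–IC with $k=n$, but each labeled node also knows how many nodes carry its label.
- **SF–CR.** Each node $u$ has a set $R_u$ of identifiers and must be connected to these nodes.
- **SF–SCR.** As SF–CR, with the promise that $v\in R_u$ if and only if $u\in R_v$.

A label may occur only once. We admit instances that require no connection, in which case the output must be empty.

**Aggregation.** In a group system, every group has an $O(\log n)$-bit key. Each member knows the key and the leader, and holds an $O(\log n)$-bit value for the group. It must learn the aggregate of the group's values under a given commutative and associative operator. The leader counts as a member, but if it holds no value, it need not know about the group in advance.

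In $\mathrm{DA}(p)$, there are at most $p$ groups, they are disjoint, and no leaders are given. In *Partwise Aggregation* (PA), the groups are disjoint and connected, again without leaders. PA can be solved in $T^{PA}\in\tilde O(\sqrt n+D)$ rounds without knowledge of the topology [8].

**Routing Numbers.** For a multiset $\mathcal P$ of node pairs, let $R(\mathcal P)$ be the least $r$ such that the pairs can be joined by paths of at most $r$ hops, with each edge lying on at most $r$ paths. Note that $R$ is subadditive under unions. The parameters $Q$, $W(p)$, $B(p)$, and $R^*(\mathcal V)$ are the maxima of $R(\mathcal P)$ over the following collections, respectively:

- the endpoint pairs of node-disjoint paths;
- at most $p$ pairwise disjoint pairs;
- at most $p$ arbitrary pairs;
- at most one pair from each group of $\mathcal V$.

The first three are at least $D$. Our $Q$ is the pairwise form of shortcut quality from [16].

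**Known Results.** We use three results as black boxes.

**Fact 1 ([6], with the subroutines of [8, 23, 24]).** *For fixed $\varepsilon>0$, Steiner Forest can be $(2+\varepsilon)$-approximated w.h.p. using $\tilde O(1)$ Partwise Aggregations and rounds of neighbor communication, together with $\tilde O(1)$ calls to FFE. In FFE, the nodes are partitioned into connected components with known identifiers, and each component must learn whether it separates a demand. For SF–SCR, FFE reduces to $O(1)$ Partwise Aggregations w.h.p.*

We use the randomized shortest-path subroutine here, which combines the transshipment algorithm of [23] with the reduction of [24]. It avoids the $n^{o(1)}$ factor of the deterministic version in Table 1.

**Fact 2 ([17]).** *There is a constant $c>0$ such that the following holds for all $q\ge1$. If Alice holds $X\subseteq[q]$ and Bob holds $Y\subseteq[q]$, they must exchange $cq$ bits for Bob to decide whether $X\cap Y=\emptyset$ with probability $2/3$, even with shared randomness.*

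**Fact 3 ([3]).** *A connected graph with $s$ nodes of degree other than two has a spanning tree with at least $s/4$ leaves.*

## 3 Technical Overview

**One Obstacle for All Tasks.** Our lower bounds use *moving cuts*, which originate in the work of Das Sarma et al. [7] and were developed for general networks in [15, 16]. Suppose that slightly lengthening the edges places two node sets at distance $\beta$. Then little information can pass between these sets in fewer than $\beta/2$ rounds. If many groups meet both sets, we speak of a *bottleneck*.

A bottleneck involves only two members of each group. The content of Theorem 2 is that large groups face no further obstacle.

**Aggregation Without Bottlenecks.** As in oblivious routing [9, 21], the minimax theorem reduces our task to finding one routing scheme that is cheap under given edge prices. Following [9, 12], we mix prices and hop counts into a sequence of metrics. We partition the network in each metric. A packet climbs through these partitions until its origin is close to its leader, and it then descends to the leader. If many groups have to leave the vicinity of a part, this vicinity must be expensive, since we would otherwise have found a bottleneck.

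Requiring the partitions to be nested would let their radii grow from level to level. We instead alternate between *small* and *large* parts. Small parts serve to count groups, and large parts serve as transfer points. Each small part is linked to only $O(\log n)$ large ones, which bounds the load for all group systems at once.

**Counting Modulo One.** For SF–CIC, each label receives a random bit, and each terminal contributes this bit divided by the cardinality of its input component. A complete input component then contributes an integer. An incomplete one makes the sum noticeably fractional with probability at least $1/2$. This handles all cardinalities in one aggregation, whereas the test of [6] treats them separately. SF–IC then reduces to SF–CIC by a single Disjoint Aggregation that counts labels.

**The Role of Leaves.** In SF–CR, one node can request an arbitrary set of leaves of a spanning tree, and up to $L$ bits must leave its vicinity. Conversely, a network with small $L$ consists of few branching nodes joined by paths. On each path, we round requests to $O(\log n)$ segments while barely changing the optimum, so only $\tilde O(L)$ targets remain. Rounding requires a node to know where its targets are located, which is the source of Theorem 4.

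**Hardness of Shortcut Quality.** For a lower bound of $\tilde\Omega(Q)$ with a single input component, we must attach many disjoint paths to a common tree. Haeupler et al. [16] construct a related *disjointness gadget*. In our setting, a short argument suffices. Every path starts within $D$ hops of a lengthened edge, there are few such edges, and connecting them spoils few paths.

## 4 Discussion

Theorem 1 describes the complexity of Steiner Forest on each individual network. Its lower bounds also apply when the topology is unknown. Its upper bounds, however, use randomization and knowledge of the topology, and we have made no attempt to limit local computation or logarithmic factors. This leaves the following questions.

**(Q1)** Theorem 4 concerns only SF–CR. **Can $\mathrm{DA}(p)$ be solved in $\tilde O(W(p))$ rounds on unknown topologies?**

**(Q2)** By [6], SF–SCR and SF–CIC can be much harder without randomization. **Which graph parameters describe their deterministic complexity?**

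**(Q3)** Our lower bounds use many terminals. **What is the universal complexity when their number is fixed?**

**(Q4)** Sequential algorithms now achieve ratios below two [1, 11]. **Does Theorem 1 extend to some $\alpha<2$?**

# Appendix

The appendix is organized as follows.

- **A.** Bottlenecks and the lower bound for aggregation.
- **B.** The aggregation algorithm, with the proofs of Theorem 2 and Corollary 1.
- **C.** Upper bounds for Steiner Forest, including Theorem 3.
- **D.** Lower bounds for Steiner Forest, including Theorem 4.
- **E.** Further related work.

## A Bottlenecks

Given integer lengths $\ell\colon E\to\{1,2,\dots\}$, let $d_\ell$ be the induced metric, and let $\gamma=\sum_e(\ell(e)-1)$ be the *excess*. An edge is *long* if $\ell(e)>1$, so there are at most $\gamma$ long edges. With $c$ as in Fact 2, fix
$$K=\max\{10,\;16(b+1)/c\}\in\Theta(\log n).$$

**Definition 1 (Bottleneck).** A *bottleneck* of a group system $\mathcal V$ is a triple $(\ell,A,A')$ with $A,A'\subseteq V$ such that more than $K\gamma$ groups meet both $A$ and $A'$. Its *distance* is $d_\ell(A,A')$. We write $\beta(\mathcal V)$ for the largest distance of a bottleneck.

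Taking $\ell\equiv1$ shows that any two members of a group are within $\beta(\mathcal V)$ hops of each other. We regard a collection of pairs as a group system.

The following lemma is the moving-cut argument of [7, 15, 16].

**Lemma 1 (Simulation).** *Let $\ell$ have excess $\gamma$, let $A,A'\subseteq V$ be disjoint, and let $q\ge\max\{1,K\gamma/4\}$. Suppose that the inputs in $A$ depend only on $X\subseteq[q]$, the inputs in $A'$ depend only on $Y\subseteq[q]$, and all other inputs are fixed. If the states of the nodes in $A'$ after $r$ rounds decide whether $X\cap Y=\emptyset$ with probability $2/3$, then $r\ge d_\ell(A,A')/2$.*

*Proof.* Write $\beta=d_\ell(A,A')$ and $h(v)=d_\ell(A,v)$, and suppose that $r<\beta/2$. We maintain that after round $i\le r$, Alice knows the states of all nodes with $h<\beta-i$, and Bob knows those of all nodes with $h>i$. This holds for $i=0$.

In round $i$, Alice lacks only the messages from $u$ to $v$ with $h(v)<\beta-i<h(u)$. Bob knows these because $h(u)>i-1$, and he sends them to her. As $h(u)-h(v)\le\ell(\{u,v\})$, an edge $e$ is involved in at most $\ell(e)-1$ such rounds. Symmetrically, Alice sends Bob the messages from $u$ to $v$ with $h(u)<i<h(v)$.

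In the end, Bob knows all states in $A'$. The players have exchanged at most $2\gamma(b+1)\le 8q(b+1)/K<cq$ bits, contradicting Fact 2. ∎

**Lemma 2.** *Every group system satisfies $\beta(\mathcal V)\le2R^*(\mathcal V)$. Moreover, delivering one bit from each leader to its group takes at least $\beta(\mathcal V)/4$ rounds.*

*Proof.* Take a bottleneck of distance $\beta=\beta(\mathcal V)>0$, with $q>K\gamma$ groups meeting both sides.

From each of these groups, pick one node in $A$ and one in $A'$. Join the resulting pairs by paths with hop length and congestion at most $R^*=R^*(\mathcal V)$. Their total $\ell$-length is at least $q\beta$ and at most $qR^*+\gamma R^*\le2qR^*$. This proves the first claim.

Each leader is at distance at least $\beta/2$ from $A$ or from $A'$. By symmetry, we may assume that at least $q/2$ of the groups have their leader at distance at least $\beta/2$ from $A'$. Let these leaders hold the bits of $X$, and fix all other bits. The nodes in $A'$ jointly learn $X$. Hence, Lemma 1 applies with the set of these leaders in place of $A$. ∎

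## B Aggregation Algorithm

Throughout this section, the topology is known. Fix an integer $T\ge1$ and a bound $N\in\mathrm{poly}(n)$ on the number of groups. Call a group system *admissible* if $\beta(\mathcal V)<T$.

### B.1 Routing Schemes

We need the sparse partitions of Awerbuch and Peleg [2].

**Lemma 3 (Sparse Partitions).** *For every metric on $V$ and every $r>0$, there is a partition of $V$ such that each part lies within distance $O(r\log n)$ of a center, and each ball of radius $r$ meets $O(\log n)$ parts.*

*Proof.* We proceed in phases, each starting with the set $U$ of all unassigned nodes. While $U\ne\emptyset$, pick $x\in U$, and let $U_i$ contain the nodes of $U$ within distance $2ri$ of $x$. Choose the least $i\ge0$ with $|U_{i+1}|\le2|U_i|$, so that $i\le\log_2n$. Make $U_i$ a part with center $x$, and remove $U_{i+1}$ from $U$.

Parts from the same phase are more than $2r$ apart, so a ball of radius $r$ meets at most one of them. Each phase assigns at least half of the unassigned nodes. ∎

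A *scheme* specifies a timed walk from $v$ to $\rho$ for any two nodes $v$ and $\rho$ that are fewer than $T$ hops apart. In each step, a walk waits or crosses one edge. All walks start and end at the same times.

A group *executes* a scheme as follows. Each member launches a packet with its value along its walk to the leader. Whenever several packets of the group are at the same node at the same time, they are combined into one, which continues the walk with the smallest origin identifier. Thus, the aggregate arrives at the leader. In each step, the group sends at most one packet over each edge in each direction.

The *load* of an edge under a scheme is the maximum, over all admissible systems, of the number of packets crossing the edge when every group executes this scheme.

**Lemma 4 (Cheap Schemes).** *For all prices $w\colon E\to\mathbb R_{\ge0}$ with $w(E)>0$, there is a scheme with $O(T\log^3n)$ steps such that*
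$$\sum_{e\in E}w(e)\,\mathrm{load}(e)\in O(T\log^6n)\cdot w(E).$$

*Proof.* Scale the prices so that $w(E)=Nn^2$, and choose $J\in O(\log n)$ with $2^J>w(E)$. For $0\le j\le J$, define
$$\ell_j(e)=1+\lfloor w(e)/2^j\rfloor,$$
and let $d_j$ be the induced metric. Then $d_0\ge d_1\ge\dots\ge d_J$, and $d_J$ is the hop metric. A path of $\ell_j$-length $x$ has at most $x$ hops and price at most $2^jx$.

*Parts and links.* On each level $j$, we apply Lemma 3 twice to $d_j$.

- With parameter $T$, we obtain *small* parts of radius at most $r\in O(T\log n)$.
- With parameter $3r+T$, we obtain *large* parts of radius $O(T\log^2n)$.

Let $s_j(v)$ and $S_j(v)$ be the centers of the small and the large part containing $v$.

Let $C$ be a small part on level $j<J$ with center $s$. For $i\in\{j,j+1\}$, consider each large part on level $i$ that meets the $d_i$-ball of radius $3r+T$ around $s$. Fix a $d_i$-shortest path between its center and $s$, and call it a *link of $C$*. Then $C$ has $O(\log n)$ links, each with $O(T\log^2n)$ hops and price $O(2^jT\log^2n)$. In addition, fix a $d_0$-shortest path between any two nodes.

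*Walks.* Given $v$ and $\rho$, let $m$ be the least level with $d_m(v,\rho)<2r+T$. It exists because $d_J(v,\rho)<T$. If $m=0$, the walk follows the fixed path from $v$ to $\rho$. Otherwise, it visits
$$v,\ s_0(v),\ S_1(v),\ s_1(v),\ \dots,\ s_{m-1}(v),\ S_m(v),\ s_{m-1}(\rho),\ S_{m-1}(\rho),\ \dots,\ s_0(\rho),\ \rho.$$

The first and the last leg follow the fixed $d_0$-shortest paths. Every other leg is a link of the small part at one of its ends. For the leg leaving $S_m(v)$, this holds because $d_m(v,s_{m-1}(\rho))\le3r+T$. For the remaining legs, the two parts share the node $v$ or the node $\rho$.

Divide time into $4J$ windows of $O(T\log^2n)$ steps. A walk with $m\ge1$ performs its legs in the first $2m$ and the last $2m$ windows, starting each leg at the beginning of its window. A walk with $m=0$ uses the first window.

Each link is used in at most two windows. In each window, a group sends at most one packet along it, since packets at the same node are combined. Likewise, a group uses each fixed $d_0$-shortest path at most twice.

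*Counting groups.* Let $C$ be a small part on level $j$, and let $E_C$ contain the edges with an endpoint at $d_j$-distance less than $T$ from $C$. We claim that in any admissible system, at most
$$K\,w(E_C)/2^j \tag{1}$$
groups use a link of $C$.

Such a group has a member $v$ and a leader $\rho$ with $j<m$, one of which lies in $C$. Since $d_j(v,\rho)\ge2r+T$ and $C$ has diameter at most $2r$, the other one lies in
$$A'=\{u\mid d_j(C,u)\ge T\}.$$
Let $\ell$ equal $\ell_j$ on $E_C$ and $1$ elsewhere. Its excess is at most $w(E_C)/2^j$. A path from $C$ uses only edges of $E_C$ until it first reaches $A'$, so $d_\ell(C,A')\ge T$. By admissibility, $(\ell,C,A')$ is not a bottleneck, which proves (1).

*Summing up.* The bound (1) does not depend on the system, so we may use it for all edges simultaneously. The links of $C$ therefore contribute at most
$$2\cdot\frac{K\,w(E_C)}{2^j}\cdot O(\log n)\cdot O(2^jT\log^2n)\subseteq O(T\log^4n)\cdot w(E_C)$$
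to $\sum_ew(e)\,\mathrm{load}(e)$. On each of the $O(\log n)$ levels, an edge lies in $E_C$ for $O(\log n)$ small parts. Hence, all links together contribute $O(T\log^6n)\cdot w(E)$.

Finally, at most $n^2$ fixed $d_0$-shortest paths are ever used, each of price at most $2r+T$. They contribute at most $2Nn^2(2r+T)\in O(T\log n)\cdot w(E)$. ∎

### B.2 Scheduling

**Lemma 5.** *Given $T$ and shared randomness, aggregation in any admissible system takes $O(T\log^7n)$ rounds w.h.p.*

*Proof.* There are finitely many schemes of the length given in Lemma 4. By the minimax theorem, some distribution over them gives every edge expected load at most an integer $\Gamma\in O(T\log^6n)$. All nodes compute the same such distribution locally.

Each group independently draws a scheme from this distribution and a uniform delay from $[\Gamma]$, as in [18]. It executes the scheme after this delay. Packets carry their key, origin, leader, and value.

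Fix an edge $e$, a direction, and a step. Each group sends zero or one packets there, independently of the other groups. For a given group, the probability of sending one is at most its expected number of crossings of $e$, divided by $\Gamma$. By linearity of expectation, these probabilities sum to at most $1$.

By Chernoff's bound and a union bound, w.h.p., no edge carries more than $O(\log n)$ packets in any step. We can thus simulate each of the $\Gamma+O(T\log^3n)$ steps in $O(\log n)$ rounds. Replaying the execution backward delivers the aggregates to all members. ∎

*Proof of Theorem 2.* The case $\beta(\mathcal V)=0$ is trivial, since then all groups are singletons. Let $\mathcal P$ contain at most one pair from each group. Every bottleneck of $\mathcal P$ is a bottleneck of $\mathcal V$. A successful execution of Lemma 5 on $\mathcal P$ with $T=\beta(\mathcal V)+1$ therefore yields paths showing that $R(\mathcal P)\in\tilde O(\beta(\mathcal V))$. Together with Lemma 2, we obtain
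$$\beta(\mathcal V)\in\tilde\Theta(R^*(\mathcal V)). \tag{2}$$

The lower bound now follows from Lemma 2. If $R^*(\mathcal V)$ is known, the upper bound follows from Lemma 5 with $T=2R^*(\mathcal V)+1$. Otherwise, we try $T=1,2,4,\dots$. After each attempt, we spend $O(D)$ rounds to check whether some member had no walk or some step was overloaded. If neither happened, the results are correct. ∎

### B.3 Groups Without Leaders

*Proof of Corollary 1.* For the lower bounds, apply Theorem 2 to the pairs attaining $W(p)$ and to the paths attaining $Q$. If the groups are required to cover $V$, add the unused nodes with neutral values, to an arbitrary group for $\mathrm{DA}(p)$ and as singletons for PA.

For $\mathrm{DA}(p)$, use shared randomness to give each key a uniformly random node as its leader, as in shared-memory emulation [22]. There are at most $n$ groups, so w.h.p., every node now lies in $O(\log n)$ of them. Any choice of one pair per group thus splits into $O(\log n)$ matchings of at most $p$ pairs each. Hence, $R^*\in O(W(p)\log n)$, and Theorem 2 applies.

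For PA, any system of disjoint connected groups has $R^*\le Q$, so it remains to find leaders. We use random merging, starting from singleton fragments. In each phase, every leader flips a coin and announces it to its fragment. Nodes then tell their neighbors their key, leader, and coin. A fragment showing tails that is adjacent to fragments of the same group showing heads selects one of them and adopts its leader.

Fragments stay connected and disjoint, so each phase takes $\tilde O(Q)$ rounds. A fragment that is not yet its entire group disappears with probability at least $1/4$. Thus, $O(\log n)$ phases suffice w.h.p. ∎

## C Upper Bounds for Steiner Forest

For SF–SCR, the upper bound in Theorem 1 follows from Fact 1 and Corollary 1.

### C.1 Input Components

**Lemma 6.** *For SF–CIC, FFE reduces to $O(\log n)$ Partwise Aggregations w.h.p.*

*Proof.* Let $s_i$ be the cardinality of input component $i$, and draw an independent shared random bit $r_i$ for each label. Set $M=8n^2$. Each node with label $i$ contributes $\lfloor Mr_i/s_i\rfloor$. Every component $C$ of the partial solution sums its contributions and divides by $M$.

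If $C$ contains $n_i$ nodes with label $i$, the result is within $1/(8n)$ of
$$\sigma=\sum_i r_i\,\frac{n_i}{s_i}.$$
If $C$ separates no demand, then $n_i\in\{0,s_i\}$ for all $i$. Hence, $\sigma$ is an integer, and the result is within $1/(8n)$ of an integer.

Otherwise, $n_i/s_i\in[1/n,1-1/n]$ for some $i$. Fix all bits except $r_i$. For at least one value of $r_i$, the distance of $\sigma$ from the integers is at least $1/(2n)$. The distance of the result from the integers is then at least $3/(8n)$.

The test thus has one-sided error at most $1/2$, and we repeat it $O(\log n)$ times. ∎

*Proof of Theorem 3.* Combine Lemma 6 with Fact 1. Learning $n$ and distributing the shared randomness takes $O(D)\subseteq O(T^{PA})$ rounds. ∎

On a known topology, Corollary 1 now gives $\tilde O(Q)$ rounds for SF–CIC. For SF–IC, one instance of $\mathrm{DA}(k)$ counts the nodes of each label and produces an instance of SF–CIC. This gives $\tilde O(Q+W(k))$ rounds.

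### C.2 Connection Requests

Call a node of degree other than two a *branch node*. A *chain* is a component of the subgraph induced by the nodes of degree two. Each chain has at most $2D+1$ nodes.

**Lemma 7.** *There are at most $9L$ branch nodes and chains in total, and $Q\in O(B(L))$.*

*Proof.* Suppose that there are $s$ branch nodes and $s'$ chains. Fact 3 gives $s\le4L$. In a spanning tree, at most $s$ chains retain all their incident edges, since these chains form a forest on the branch nodes. Every other chain contains a leaf. Hence, $s'\le s+L\le5L$.

Among any node-disjoint paths, at most $4L$ contain a branch node, and their endpoints have routing number at most $4B(L)$. The other paths lie within chains and can serve as their own routes. Thus, $Q\le4B(L)+2D$. ∎

**Lemma 8.** *On a known topology, SF–CR can be $(2+\varepsilon)$-approximated in $\tilde O(B(L))$ rounds w.h.p.*

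*Proof.* Assume that $\varepsilon\le1$, and set $\eta=\varepsilon/4$. A request is *local* if both of its nodes lie in the same chain, and *remote* otherwise. If $G$ is a cycle, all requests are local, and we skip the next two steps.

*Segments.* For a chain node $v$, consider the two paths along its chain from $v$ to a branch node. Let $\delta(v)$ be the weight of the lighter one. Group the nodes of each chain by the direction attaining $\delta(v)$, breaking ties consistently, and by $\lfloor\log_{1+\eta}\delta(v)\rfloor$. We call the resulting sets *segments*. Each segment is a subpath whose weight is at most $\eta\,\delta(v)$ for each of its nodes $v$. Each branch node forms a segment of its own.

By Lemma 7, there are $p\in O(L\log n)$ segments. Every chain computes its segments in $O(D)$ rounds. Any system of $O(p)$ groups has $R^*\le B(O(p))\in\tilde O(B(L))$. By Theorem 2, we can therefore broadcast all segment boundaries in $\tilde O(B(L))$ rounds. Since the topology is known, every node then knows the segment of every other node.

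*Rounding.* Fix a representative node in each segment. Replace each remote request from $u$ to $v$ by a request from $u$ to the representative of the segment of $v$, and *mark* this segment. Add local requests between consecutive nodes of every marked segment.

Each representative leads a group consisting of itself and the nodes with remote requests to it. One aggregation over these groups tells the representatives which segments are marked, and they inform their segments in $O(D)$ rounds.

Every solution of the new instance solves the original one. Conversely, let $F^*$ be optimal for the original instance, and consider a chain with an incident edge outside $F^*$. From each end, $F^*$ extends into the chain along a maximal, possibly empty path. Every target of a remote request in this chain lies on one of these two disjoint paths.

A marked segment that is contained in neither path must contain the last node $z$ of one of them. Its weight is at most $\eta\,\delta(z)$, which is at most $\eta$ times the weight of that path. Adding these segments, at most one per path, makes $F^*$ feasible for the new instance. Thus, the optimum grows by a factor of at most $1+\eta$.

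*Evaluation.* We implement FFE for the new instance. For local requests, pipelining lets all nodes of a chain learn each other's component identifiers. A second pipelined pass informs the targets of unmet requests. This takes $O(D)$ rounds.

For remote requests, each of the at most $p$ groups computes the minimum and maximum component identifier of its members. If the two values agree, the group's requests are met. If they differ, every component meeting the group separates one of its requests. A final PA tells each component whether it separates any request.

By Fact 1, Corollary 1, and Lemma 7, we obtain a $(2+\eta)$-approximation for the new instance in $\tilde O(B(L))$ rounds. The claim follows as $(2+\eta)(1+\eta)\le2+\varepsilon$. ∎

## D Lower Bounds for Steiner Forest

Call an edge *light* if it has weight $1$ and *heavy* if it has weight $\lceil\alpha\rceil n$. If an instance has a solution consisting of light edges, no $\alpha$-approximation contains a heavy edge. After running an algorithm, all nodes can learn in $O(D)$ rounds whether its output is empty and whether it contains a heavy edge.

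All four formats require $\Omega(D)$ rounds. To see this, make a shortest path between two nodes at hop distance $D$ light and all other edges heavy. Either demand that its ends be connected, or demand nothing. The middle node must distinguish these cases, which takes $\lfloor D/2\rfloor$ rounds. In what follows, it therefore suffices to prove lower bounds up to an additive $O(D)$.

### D.1 Shortcut Quality

**Lemma 9.** *On every network, each of the four formats requires $\tilde\Omega(Q)$ rounds, even if all terminals belong to one input component.*

*Proof.* We consider Steiner Tree instances, in which each node knows only whether it is a terminal. In $O(D)$ rounds over a BFS tree, the terminals can learn their number as well as their predecessors and successors in preorder. This converts the instance into any of the four formats.

By (2), there are node-disjoint paths $P_1,\dots,P_q$ and a triple $(\ell,A,A')$ with $q>K\gamma$ and distance $\beta\in\tilde\Omega(Q)$, such that $P_i$ runs from $a_i\in A$ to $a_i'\in A'$. We may assume that $\beta>D+1$. Discard the at most $\gamma$ paths containing a long edge.

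Write $h(v)=d_\ell(A,v)$, and call $v$ *low* if $h(v)\le D$. Let $y_i$ be the last low node of $P_i$, and let $e_i$ be the next edge of $P_i$. The *tail* of $P_i$ consists of the nodes after $y_i$. Let $H$ be the subgraph induced by the low nodes, together with the subpaths from $a_i$ to $y_i$. No tail meets $H$.

There is a path of at most $D$ hops from $a_i$ to $a_i'$. As $\beta>D$, it contains a long edge, and up to the first such edge, all its nodes are low. Thus, the component of $H$ containing $a_i$ contains an endpoint of a long edge. Consequently, the nodes $a_i$ lie in at most $2\gamma$ components of $H$.

Take a spanning tree of each of these components, and attach the tails via the edges $e_i$. While this forest is disconnected, add a path with the fewest hops joining two different trees. Such a path is internally disjoint from the current forest, so it touches at most two tails.

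We obtain a single tree in which at least $q-\gamma-4\gamma\ge q/2$ tails are untouched. Each of them hangs from the rest of the tree by its edge $e_i$ alone. Let $X$ and $Y$ be subsets of the indices of these tails, and define an instance as follows.

- Edges outside the tree are heavy.
- Tree edges are light, except that $e_i$ is heavy for $i\in X$.
- The terminals are the nodes $a_i'$ with $i\in Y$, together with one fixed node of the tree that lies in $H$.

If $X\cap Y=\emptyset$, the light edges connect all terminals. If $i\in X\cap Y$, every edge leaving tail $i$ is heavy, and one of them must be selected.

Only nodes with $h\le D+1$ have inputs depending on $X$, and only nodes in $A'$ have inputs depending on $Y$. These two sets are at distance at least $\beta-D-1$. By Lemma 1, the algorithm takes at least $\beta/2-O(D)$ rounds. ∎

### D.2 Input Components and Connection Requests

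**Lemma 10.** *On every network, SF–IC requires $\tilde\Omega(W(k))$ rounds.*

*Proof.* By (2), there are $q\le k$ disjoint pairs $(a_i,a_i')\in A\times A'$ and lengths $\ell$ with $q>K\gamma$ and $d_\ell(A,A')\in\tilde\Omega(W(k))$. Use unit weights. Give $a_i$ label $i$ if $i\in X$, and give $a_i'$ label $i$ if $i\in Y$. A correct output is empty if and only if $X\cap Y=\emptyset$, so Lemma 1 applies. ∎

**Lemma 11.** *On every network, SF–CR requires $\tilde\Omega(B(L))$ rounds, even if only one node issues requests.*

*Proof.* By (2), there are lengths $\ell$ with $K\gamma<L$ and nodes $a,a'$ at distance $\beta\in\tilde\Omega(B(L))$. We may assume that $\beta>2$.

Take a spanning tree with $L$ leaves. Every leaf is at distance at least $\beta/2$ from $a$ or from $a'$. By symmetry, assume that at least $L/2$ leaves are this far from $a$. Discard those whose tree edge is long. A set $U$ of at least $L/2-\gamma\ge L/4$ leaves remains. These leaves and their tree neighbors are at distance at least $\beta/2-1$ from $a$.

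For $X,Y\subseteq U$, set $R_a=X$. Make all non-tree edges heavy, as well as the tree edges of the leaves in $Y$. All other edges are light. A solution consisting of light edges exists if and only if $X\cap Y=\emptyset$. Since $|U|\ge\max\{1,K\gamma/4\}$, Lemma 1 gives a lower bound of $\beta/4-O(D)$. ∎

Together with Appendix C, Lemmas 9–11 prove Theorem 1.

### D.3 Unknown Topologies

*Proof of Theorem 4.* Let $m$ be even and $q=m^2/2$. Each tree consists of a center, a leaf $a$ adjacent to the center, and $m$ legs of $m$ nodes each. The center and $a$ have fixed identifiers. The family contains all ways to place the identifiers $1,\dots,2q$ on the legs.

Fix a tree $G$ in the family. We have $B(L)\le L+D\in O(\sqrt n)$. Let each node check that its identifier and those of its neighbors agree with $G$, and combine the answers over a BFS tree. As $G$ is connected, all checks succeed only if the network is $G$. In that case, run the algorithm of Lemma 8, and otherwise run any correct algorithm. This proves the first claim.

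For the second claim, let $X,Y\subseteq[q]$. Split each leg into an inner and an outer half. The edges between the halves are heavy, and all other edges are light. Bob places identifier $2i$ in an outer half if $i\in Y$ and in an inner half otherwise. He places $2i-1$ in a half of the opposite kind, so that each kind receives exactly $q$ identifiers. Alice sets $R_a=\{2i\mid i\in X\}$.

A correct output contains a heavy edge if and only if $X\cap Y\ne\emptyset$. Alice simulates $a$, while Bob simulates all other nodes and sees the output. They exchange $O(\log n)$ bits per round. By Fact 2, the algorithm takes $\Omega(n/\log n)$ rounds on some tree in the family. ∎

## E Further Related Work

*Topology-Dependent Communication.* Chattopadhyay, Langberg, Li, and Rudra [5] prove topology-dependent round bounds for set disjointness and element distinctness on a given set of terminals, using tree packings and multicommodity flows. Their element-distinctness bound is the closest precursor of Lemma 10. What we add for $\mathrm{DA}(p)$ is an algorithm whose running time is governed by only $p$ pairs, although all $n$ nodes may hold values. Universal optimality has also been studied recently for broadcast [25].

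*Routing and Network Coding.* For groups of size two, Theorem 2 follows from the coding-gap bound of [15] and the hop-constrained oblivious routing of [9]. Our contribution is the extension to arbitrary groups. For throughput rather than completion time, the coding gap of multiple multicasts is studied in [4].

*Universal Optimality.* The statement on PA in Corollary 1 is due to [16], and we rederive it to keep our bounds self-contained. Deterministic versions for known topologies appear in [13]. On unknown topologies, [14] solves PA in $\mathrm{poly}(Q)\,n^{o(1)}$ rounds.

*Steiner Forest.* The approximation guarantee in our upper bounds comes from the primal-dual method of Goemans and Williamson [10] in the form developed in [6]. Reductions from set disjointness to SF–IC and SF–CR on specific networks appear in [19].
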